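# A short proof of the oracle property of the robust adaptive Lasso in high-dimensional logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse logistic regression can be made robust by combining the density power divergence loss with a weighted Lasso penalty. Basu, Ghosh, Jaenada and Pardo (2021) state that a global minimizer of this criterion selects the true model and is asymptotically normal. Their proof rests on imported empirical process and convexity lemmas, although the loss is not convex. We give an elementary proof, based on one union bound and a Taylor expansion, which treats fixed and adaptive weights together. It proves the oracle property for every global minimizer when the model size satisfies $s^3=o(n)$. Their intermediate selection theorem is false without a further condition on the penalty, and we prove it with that condition. An example shows that both restrictions are sharp.

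## 1 Introduction

In logistic regression one observes independent binary responses with

$$P(Y_i=1)=\pi(x_i^T\beta_0),\qquad \pi(t)=\frac{e^t}{1+e^t},\qquad i=1,\dots,n.$$

When $\beta_0\in\mathbb R^p$ has only $s\ll n\le p$ nonzero entries, it is commonly estimated with the Lasso (Tibshirani, 1996) or the adaptive Lasso (Zou, 2006). To resist contamination, Basu, Ghosh, Jaenada and Pardo (2021), henceforth BGJP, replace the likelihood by the density power divergence (DPD) of Basu et al. (1998). Their main result is the oracle property: a global minimizer sets the inactive coefficients to zero and is asymptotically normal in the others.

Their proof follows Fan, Fan and Barut (2014) and Ghosh, Jaenada and Pardo (2020). It imports a concentration bound for an empirical process, an exponential bound for a remainder, and a convexity lemma in growing dimension. It refers to those two papers for the whole selection step. It also uses convexity of the criterion, which fails because the DPD loss is bounded and not constant.

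We know of no other proof of this result. The closest related work is that of Bianco, Boente and Chebi (2019, 2023) on penalized robust logistic regression with random covariates, and that of Mei, Bai and Montanari (2018) and Beyhum and Portier (2022) on the squared error, which is one member of the DPD family. Mei et al. restrict the parameter to a ball. Beyhum and Portier obtain rates for global minimizers by empirical process methods and leave selection open.

Our proof replaces this machinery by one lower bound for the loss, valid on all of $\mathbb R^p$ (Lemma 5). The bound does not involve the weights, so adaptive weights need no separate argument. Under the column normalization of BGJP, selection and the rate of convergence then take a few lines, and normality follows from the stationarity equation. A separate argument covers the usual Euclidean normalization.

The devices in Lemma 5 are known. Counting the regions of a hyperplane arrangement goes back to Schläfli, and was used in classification by Cover (1965). For the Euclidean normalization we also use random rounding, the version of Maurey's argument applied to $\ell_1$ penalties by Barron, Huang, Li and Luo (2008).

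We cannot prove the statements of BGJP word for word in a meaningful way, because their printed hypotheses are inconsistent. After the three repairs listed in Section 3, the position is as follows.

- **Selection with asymptotic normality** (their Theorems 6 and 8) is proved in full, with their assumption of slowly diverging $s$ quantified as $s^3=o(n)$. Their own argument requires $s^8=o(n)$.
- **Selection with a larger penalty bias** (their Theorems 5 and 7) is false as stated, even when $s\le\log n$. We prove it for a local minimizer under their tuning conditions, and for all global minimizers under a further condition. The constant in its error bound must be taken large enough.

Section 2 defines the estimator and Section 3 states the results. The appendices contain the complete proofs.

## 2 The weighted Lasso with the density power divergence loss

Fix $\alpha>0$ and write $\pi=\pi(t)$. The loss is

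$$\rho(t,y)=\pi^{1+\alpha}+(1-\pi)^{1+\alpha}-\Big(1+\frac1\alpha\Big)\{y\pi^\alpha+(1-y)(1-\pi)^\alpha\}.$$

Given $\lambda>0$ and weights $\hat w_j\ge0$, the criterion is

$$Q(\beta)=L(\beta)+\lambda\sum_{j=1}^p\hat w_j|\beta_j|,\qquad L(\beta)=\frac1n\sum_{i=1}^n\rho(x_i^T\beta,Y_i).$$

An intercept is treated as an active coordinate with weight zero. Differentiation in $t$ gives

$$\rho'(t,y)=\{\pi(t)-y\}g(t),\qquad g=(1+\alpha)\{\pi^\alpha(1-\pi)+\pi(1-\pi)^\alpha\}>0. \tag{1}$$

Thus $\rho$ and its first three derivatives are bounded, and $\rho'$ decays exponentially as $|t|\to\infty$. In particular, the Lipschitz assumption (A1) of BGJP always holds.

## 3 Oracle properties

The design is fixed, $p\ge n$, and $\log p=O(n^\zeta)$ for some $\zeta<1$. The active coordinates are the first $s$. Accordingly we write $X=[X_1,X_2]$, $x_i=(x_{1i},x_{2i})$, $\beta=(\beta_1,\beta_2)$ and $\beta_0=(\beta_{10},0)$. The Euclidean norm is $\|\cdot\|$. Put

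$$\eta_i=x_i^T\beta_0,\qquad h_i=E\rho''(\eta_i,Y_i)=\pi'(\eta_i)g(\eta_i),\qquad H=\frac1n\sum_i h_ix_ix_i^T,$$

and let $H_{11},H_{12},H_{21},H_{22}$ be the blocks of $H$. We keep the labels of BGJP for their assumptions.

- **(A2)** The eigenvalues of $X_1^TX_1/n$ lie in $[c_0,1/c_0]$, and $\kappa:=\max_{i,j}|x_{ij}|=o(\sqrt n/s)$.
- **(A3)** $h_i\ge c_1>0$ for all $i$.
- **(A4)** The third partial derivatives of $\beta_1\mapsto E\rho(x_{1i}^T\beta_1,Y_i)$ are bounded on a ball about $\beta_{10}$. The bound and the radius $r_0$ do not depend on $i$ or $n$.

*Fixed weights* means that $\hat w=w$ is deterministic. *Adaptive weights* means that $\hat w_j=\omega(|\tilde\beta_j|)$ for an initial estimator $\tilde\beta$. In the adaptive case we put $w_j=\omega(|\beta_{0j}|)$ and always assume the following.

- **(A7)** With probability tending to one, $\|\tilde\beta-\beta_0\|\le e_n:=C_2\sqrt{s(\log p)/n}$.
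- **(A8)** $\omega$ is nonincreasing and $c_5$-Lipschitz on $[0,\infty)$, and $\omega(e_n)>\omega(0)/2$ for large $n$.

Let $w_0=(w_1,\dots,w_s)$, define $\hat w_0$ likewise, and set

$$a=\sqrt{\frac{s\log n}{n}},\qquad b=\begin{cases}\lambda\|w_0\|&\text{(fixed)},\\ \lambda(\|w_0\|+c_5e_n)&\text{(adaptive)},\end{cases}\qquad \delta=a+b,\qquad \mu=\frac\lambda2\min_{j>s}w_j .$$

The tuning conditions of BGJP are, for constants $c_2,c_3>0$,

$$\begin{gathered}\lambda>2\sqrt{(1+c_2)(\log p)/n},\qquad \min_{j>s}w_j>c_3,\\ \lambda\kappa\|w_0\|\max(\sqrt s,\|w_0\|)\to0,\qquad \delta s^{3/2}\kappa^2(\log n)^2=o(n\lambda^2).\end{gathered} \tag{T}$$

For adaptive weights, (T) also includes $\lambda s\kappa\sqrt{(\log p)/n}\to0$.

We allow either of two normalizations. The first is that of BGJP, and under it their condition (A5) is not needed.

- **(N1)** The columns of $X_2$ have $\ell_1$-norm at most $\sqrt n$.
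- **(N2)** The columns of $X_2$ have Euclidean norm at most $\sqrt n$, and $\mu\ge A\sqrt{(\log p)/n}$. In addition (A5) holds: every row of $H_{21}$ has norm less than $\mu/(C_1\delta)$.

Here $A$ is a sufficiently large constant and $C_1\ge A$ is any constant. Like the generic positive constants $c$ and $C$, the constant $A$ depends only on $\alpha,c_0,c_1,c_2$ and the constants in (A4).

**Remark (the three repairs).**

1. BGJP print (A3) with $\rho'$, whose mean at $\beta_0$ is zero by (1). Their proof uses $\rho''$, as we do.
2. They scale the loss by a negative power of $n$, which would force $h_i\to0$. We use the unscaled form in their equation (12).
3. They require $\ell_1$-norm $\sqrt n$ for the active columns too. Such a column has squared Euclidean norm at most $\kappa\sqrt n=o(n)$, contrary to (A2). We drop this requirement.

**Theorem 1.** *Assume (A2)–(A4), (T), $s^2\log n=o(n)$, and either (N1) or (N2). The following hold with probability tending to one.*

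*(a) $Q$ has a local minimizer satisfying*

$$\hat\beta_2=0,\qquad \|\hat\beta_1-\beta_{10}\|\le C_1\delta. \tag{2}$$

*(b) Suppose also that*

$$sb\to0\quad\text{and, in case (N2) only,}\quad \sqrt s\,\kappa b^2=o(\lambda). \tag{G}$$

*Then $Q$ attains its minimum over $\mathbb R^p$, and every global minimizer satisfies (2).*

*For fixed weights under (N1), the failure probability is $O(n^{-c_2s})$. Case (N2) adds $O(e^{-cn\mu^2})$, and adaptive weights add the probability that the bound in (A7) fails.*

In (b), the global minimizers are therefore exactly the minimizers over $\{\beta_2=0\}$, which BGJP call the oracle estimators. For bounded $s$, condition (G) follows from (T).

For the limit law, put

$$V_n=(nH_{11})^{-1/2},\qquad Z_n=X_1V_n,\qquad \Omega_n=\operatorname{diag}\{\operatorname{Var}\rho'(\eta_i,Y_i)\},\qquad \tilde w_0=(w_j\operatorname{sign}\beta_{0j})_{j\le s}.$$

The remaining assumptions of BGJP are as follows.

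- **(A6)** $\lambda\|w_0\|=O(\sqrt{s/n})$ and $\sqrt{n/s}\,\min_{j\le s}|\beta_{0j}|\to\infty$.
- **(A9)** $\min_{j\le s}|\beta_{0j}|>2e_n$, and $\omega'(t)=o\{s^{-1}\lambda^{-1}(n\log p)^{-1/2}\}$ uniformly over $t>\frac12\min_{j\le s}|\beta_{0j}|$.

The main theorem does not assume (G).

**Theorem 2 (oracle property).** *Assume (A2)–(A4), (A6), (T), $s^3=o(n)$, and either (N1) or (N2). For adaptive weights assume also (A9). With probability tending to one, $Q$ attains its minimum and every global minimizer has $\hat\beta_2=0$. For any measurable choice of global minimizer,*

$$\|\hat\beta_1-\beta_{10}\|=O_P(\sqrt{s/n}),\qquad P(\operatorname{sign}\hat\beta=\operatorname{sign}\beta_0)\to1,$$

*and, for every deterministic sequence of unit vectors $v\in\mathbb R^s$,*

$$v^T(Z_n^T\Omega_nZ_n)^{-1/2}V_n^{-1}\big\{\hat\beta_1-\beta_{10}+n\lambda V_n^2\tilde w_0\big\}\xrightarrow{\mathcal L}N(0,1).$$

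The last theorem shows that $sb\to0$ in Theorem 1(b) and $s^3=o(n)$ in Theorem 2 are of the right order.

**Theorem 3.** *Under either normalization there are sequences of models satisfying (A2)–(A5), (T), $s^2\log n=o(n)$ and $\delta\to0$ in which, whatever the responses, no global minimizer has $\|\hat\beta_1-\beta_{10}\|\le1/10$. One may require either of the following:*

*(i) all weights equal one, $s\le\log n$, and $sb\to\infty$ arbitrarily slowly;*

*(ii) the weights are fixed, (A6) holds, and $s^3/n\to\infty$ arbitrarily slowly.*

**Remark.** The constant $C_1$ in (2) cannot be arbitrary. Take $s=1$, $x_{i1}=\beta_{01}=1$, unit weights and $\lambda=1/\log n$, so that $\delta\sim\lambda$. At a minimizer satisfying (2), stationarity gives $\lambda\le O_P(n^{-1/2})+C|\hat\beta_1-1|$. This rules out small $C_1$. Under the assumptions of Theorem 2 the error is $o_P(\delta)$, so any constant will do.

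## 4 Concluding remarks

The argument uses that the loss is smooth and flat at infinity, and that its excess risk is at least a multiple of $\min(t^2,1)$. The same features explain (G). A change of $\beta_1$ of unit length may affect only a fraction $1/s$ of the observations. A bounded loss charges $O(1/s)$ for this change, while the penalty may fall by an amount of order $b$.

## Appendix A. Two lemmas

Both lemmas are under the assumptions of Theorem 1(a), and $n$ is large throughout. For $u=(u_1,u_2)\in\mathbb R^p$ write

$$t_i=x_i^Tu,\qquad r=\|u_1\|,\qquad D=\frac1n\sum_i\min(t_i^2,1).$$

The first lemma unpacks the assumptions.

**Lemma 4.**

*(i) $\max_i|\eta_i|$, $\|\beta_0\|$ and $\max_i\max_{j\le s}|x_{ij}|$ are at most $C$.*

*(ii) For fixed weights, and for adaptive weights on the event in (A7), $\lambda\|\hat w_0\|\le b$ and $\lambda\hat w_j\ge\mu$ for all $j>s$.*

*(iii) $\sqrt s\,\delta\to0$, $\kappa b^2=o(\lambda)$, $\sqrt s\,\kappa a^2=o(\lambda)$ and $\lambda=O(\mu)$.*

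*Proof.* (i) The inequality $c_1\le h_i\le C\pi'(\eta_i)$ bounds $\eta_i$, and $c_0\|\beta_0\|^2\le n^{-1}\sum_i\eta_i^2$. For $j\le s$, the function $m(z)=E\rho(\eta_i+x_{ij}z,Y_i)$ is bounded. Taylor's formula and (A4) give

$$c_1r_0^2x_{ij}^2\le r_0^2m''(0)\le m(r_0)+m(-r_0)-2m(0)+Cr_0^3\le C.$$

(ii) For fixed weights this is immediate. For adaptive weights, (A8) gives $\|\hat w_0-w_0\|\le c_5e_n$, and $\hat w_j\ge\omega(e_n)>w_j/2$ for $j>s$.

(iii) Since $\kappa\ge\sqrt{c_0}$, the third condition in (T) gives $\sqrt s\lambda\|w_0\|\to0$ and $\kappa\lambda\|w_0\|^2\to0$. In the adaptive case, the additional condition gives the same two limits with $e_n$ in place of $\|w_0\|$. Hence $\sqrt s\,b\to0$ and $\kappa b^2=o(\lambda)$. Also $\sqrt s\,a\to0$ by assumption.

As $\delta\ge\sqrt{s/n}$, the fourth condition in (T) gives $(\kappa a^2)^2=o(\lambda^2/\sqrt n)=o(\lambda^2/s)$. Finally, $\mu\ge c_3\lambda/2$. ∎

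**Lemma 5.** *With probability at least $1-e^2n^{-c_2s}$, for all $u\in\mathbb R^p$,*

$$L(\beta_0+u)-L(\beta_0)\ \ge\ cD-Ca^2-C\sqrt{(\log p)/n}\,\|u_2\|_1 .$$

*Proof.* **One point.** Let $\phi(t)=t^2/(1+t^2)$, which lies between $\frac12\min(t^2,1)$ and $\min(t^2,1)$. By (1), there is a constant $c_*>0$ such that

$$E\{\rho(\eta_i+t,Y_i)-\rho(\eta_i,Y_i)\}=\int_0^t\{\pi(\eta_i+z)-\pi(\eta_i)\}g(\eta_i+z)\,dz\ \ge\ 2c_*\phi(t).$$

Indeed, the integrand has the sign of $z$, and by Lemma 4(i) its modulus is at least $c|z|$ for $|z|\le1$. Put

$$f_i(t)=\rho(\eta_i+t,Y_i)-\rho(\eta_i,Y_i)-c_*\phi(t),\qquad F(u)=\sum_if_i(t_i).$$

It suffices to show that $F(u)\ge-Cs\log n-C\sqrt{n\log p}\,\|u_2\|_1$.

We have $Ef_i\ge c_*\phi$ and $f_i^2\le C\phi\le C$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, a small constant $\gamma>0$ gives $Ee^{-\gamma f_i(t)}\le1$ for all $t$. By independence and Markov's inequality,

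$$P\{\gamma F(u)<-z\}\le e^{-z}\qquad\text{for each fixed }u\text{ and }z\ge0. \tag{3}$$

**All $u_1$.** Fix $u_2$. Split the line into $n$ intervals, each containing its finite right endpoint, on which $\arctan$ varies by less than $4/n$. Call two values of $u_1$ equivalent if they put $t_i$ in the same interval for every $i$. Since $|f_i'(t)|\le C/(1+t^2)$, the function $F$ varies by at most $C$ on each class.

Choose one nonrandom point in each class. After the endpoints are raised slightly, these points lie in distinct open regions cut out by at most $n(n-1)$ hyperplanes. By Schläfli's bound, $M$ hyperplanes cut $\mathbb R^s$ into at most $\sum_{j\le s}\binom Mj\le(M+1)^s$ regions. So there are at most $n^{2s}$ classes, and a union bound in (3) gives

$$P\Big\{\inf_{u_1}F(u_1,u_2)<-C(s\log n+z)\Big\}\le n^{-c_2s}e^{-z}. \tag{4}$$

This proves the lemma for $u_2=0$, which is all that case (N1) needs.

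**All $u_2$.** Let $\tau=\sqrt{(\log p)/n}$. For each $k\in\mathbb Z^{p-s}$, apply (4) with $u_2=\tau k$ and $z=\|k\|_1\log p=n\tau\|u_2\|_1$. Since

$$\sum_kp^{-\|k\|_1}=\Big(1+\frac2{p-1}\Big)^{p-s}\le e^2,$$

with the stated probability we have

$$F(u_1,u_2)\ge-C(s\log n+n\tau\|u_2\|_1)\qquad\text{for all }u_1\in\mathbb R^s,\ u_2\in\tau\mathbb Z^{p-s}. \tag{5}$$

Fix data for which (5) holds, and take any $u$. Round the coordinates $u_j$, $j>s$, independently and without bias to neighbouring points $U_j$ of $\tau\mathbb Z$. Then $E|U_j|=|u_j|$ and $\operatorname{Var}U_j\le\tau|u_j|$. Since $|f_i''|\le C$, and $\sum_ix_{ij}^2\le n$ for $j>s$ under either normalization, Taylor's formula gives

$$E_UF(u_1,U)\le F(u)+C\sum_i\sum_{j>s}x_{ij}^2\operatorname{Var}U_j\le F(u)+Cn\tau\|u_2\|_1 .$$

Averaging (5) over $U$ therefore extends it to $u$, with a larger $C$. ∎

## Appendix B. Proofs of the theorems

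### Proof of Theorem 1 under (N1)

Work on the events of Lemmas 4(ii) and 5. Moving from $\beta_0$ to $\beta_0+u$ raises the inactive part of the penalty by at least $\mu\|u_2\|_1$. It lowers the active part by at most $b\min(r,\|\beta_0\|)$. So, if $Q(\beta_0+u)\le Q(\beta_0)$, Lemma 5 gives

$$D+\mu\|u_2\|_1\le C\{a^2+b\min(r,1)\}, \tag{6}$$

provided that $u_2=0$ or $\mu\ge A\sqrt{(\log p)/n}$.

Under (N1), the bound on $\rho'$ gives

$$Q(\beta_1,\beta_2)-Q(\beta_1,0)\ge(\mu-Cn^{-1/2})\|\beta_2\|_1 .$$

The factor on the right is positive, because $\sqrt n\,\mu\ge c_3\sqrt{\log p}\to\infty$. Thus every global minimizer has $\hat\beta_2=0$, and any local or global minimizer of $Q(\cdot,0)$ yields one of $Q$.

Now let $u_2=0$ and $Q(\beta_0+u)\le Q(\beta_0)$. Lemma 4(i) gives $t_i^2\le Csr^2$, so $\min(t_i^2,1)\ge t_i^2/(1+Csr^2)$. By (A2) and (6),

$$\min(r^2,1/s)\le CD\le C\{a^2+b\min(r,1)\}. \tag{7}$$

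Under (G) the right side is $o(1/s)$. Hence $r^2\le C(a^2+br)$, and so $r\le C\delta$. This sublevel set of $Q(\cdot,0)$ is therefore compact and all its points satisfy (2). This proves (b).

For (a), minimize $Q(\cdot,0)$ over the ball $r\le s^{-1/2}$. By (7), the minimizer has $r\le C\delta=o(s^{-1/2})$, so it is interior. ∎

### Proof of Theorem 1 under (N2)

**Rate.** Work on the same events, assume (G), and let $Q(\beta_0+u)\le Q(\beta_0)$. By (6),

$$D\le C(a^2+b)\le C\delta,\qquad D+\mu\|u_2\|_1\le C\delta(\delta+r). \tag{8}$$

Put $N=\sqrt s\,r+\kappa\|u_2\|_1$, so that $|t_i|\le CN$. Consider the identity

$$H_{11}u_1=\frac1n\sum_{|t_i|\le1}h_it_ix_{1i}+\frac1n\sum_{|t_i|>1}h_it_ix_{1i}-H_{12}u_2 .$$

Its left side has norm at least $c_0c_1r$. We bound the three terms on the right.

- By (A2), the first has norm at most $C\sqrt D$.
- The second has at most $nD$ summands, so its norm is at most $C\sqrt s\,DN$. By (8), (G) and Lemma 4(iii),
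$$\sqrt s\,DN\le Cs(a^2+b)r+C\,\frac{\sqrt s\,\kappa\delta^2}{\mu}\,(\delta+r)=o(1)(\delta+r).$$
- By (A5) and (8), the third has norm at most $\mu\|u_2\|_1/(C_1\delta)\le C(\delta+r)/C_1$.

For large $A$ it follows that $r\le C\sqrt{\delta(\delta+r)}+\frac12(\delta+r)$. Hence $r\le C\delta$, with $C$ independent of $C_1$. Enlarging $A$ and using (8) and Lemma 4(iii), we obtain

$$r\le C_1\delta/2,\qquad D\le C\delta^2,\qquad N\le C(\sqrt s\,\delta+\kappa\delta^2/\mu)=o(1). \tag{9}$$

So the sublevel set is compact, and global minimizers exist and satisfy (9).

Without (G), minimize over the closed set $\{\max_i|t_i|\le1\}$ instead. There the second sum is empty, so (9) still follows. Since $N=o(1)$, the minimizer is interior and is a local minimizer of $Q$.

**Selection.** Put $\epsilon_i=Y_i-\pi(\eta_i)$. Under either normalization, Taylor's formula applied to (1) gives

$$\nabla L(\beta_0+u)=\xi+Hu+Wu+q, \tag{10}$$

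where

$$\xi=-\frac1n\sum_i\epsilon_ig(\eta_i)x_i,\qquad W=-\frac1n\sum_i\epsilon_ig'(\eta_i)x_ix_i^T,\qquad q=\frac1n\sum_iO(t_i^2)\,x_i .$$

Hoeffding's inequality states that $P(|\sum_iz_i\epsilon_i|>y)\le2\exp(-2y^2/\sum_iz_i^2)$. It shows that, for all $j>s$,

$$|\xi_j|\le\mu/4,\qquad |W_{jk}|\le\mu\ \ (k\le s),\qquad |W_{jk}|\le\kappa\mu\ \ (k>s),$$

except with probability $2p^2e^{-cn\mu^2}$. For large $A$ this probability is at most $2e^{-cn\mu^2/2}$.

Let $\hat\beta=\beta_0+u$ be one of the minimizers found above, and let $j>s$. By (9), $|(Wu)_j|\le\mu N=o(\mu)$. All $|t_i|\le1$, so $|q_j|\le C\kappa D=o(\mu)$. Also $\|H_{21}u_1\|_\infty\le\mu/2$ by (A5) and (9). The derivative of $z\mapsto Q(\hat\beta_1,z\hat\beta_2)$ vanishes at $z=1$, so (10) yields

$$0\ \ge\ u_2^TH_{22}u_2+\Big\{\mu-\frac\mu4-\frac\mu2-o(\mu)\Big\}\|u_2\|_1 .$$

As $H_{22}$ is positive semidefinite, $u_2=0$. ∎

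### Proof of Theorem 2

For adaptive weights, on the event in (A7), each active $|\tilde\beta_j|$ exceeds $\frac12\min_{k\le s}|\beta_{0k}|$. The mean value theorem and (A9) then give

$$\lambda\|\hat w_0-w_0\|=o(1/n). \tag{11}$$

For fixed weights (11) is trivial. So Lemma 4(ii) holds with $b$ replaced by $\min(b,\lambda\|w_0\|+1/n)$. Lowering $b$ preserves Lemma 4(iii) and (A5), so the proof of Theorem 1 applies with this value.

By (A6), we now have $b=O(\sqrt{s/n})=O(a)$. Hence (G) follows from $s^3=o(n)$ and Lemma 4(iii). With probability tending to one, global minimizers therefore exist, and $u=\hat\beta-\beta_0$ satisfies $u_2=0$ and $r\le C_1\delta$.

From here on, the subscript 1 on $\xi$, $W$ and $q$ denotes the active block. By (10), stationarity in $\beta_1$ reads

$$H_{11}u_1=-\xi_1-\lambda(\hat w_jz_j)_{j\le s}-R,\qquad R=W_{11}u_1+q_1, \tag{12}$$

where $|z_j|\le1$, and $z_j=\operatorname{sign}\hat\beta_j$ if $\hat\beta_j\ne0$. The entries of $\xi_1$ and $W_{11}$ have mean zero and variance at most $C/n$. Also $\|q_1\|\le C\sqrt s\,r^2$ by (A2) and Lemma 4(i). Therefore

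$$\|\xi_1\|=O_P(\sqrt{s/n}),\qquad \|R\|\le O_P(s/\sqrt n)\,r+C\sqrt s\,r^2=o_P(1)\,r .$$

Equation (12) now gives $r=O_P(\sqrt{s/n})$. Substituting back gives $\|R\|=O_P(s^{3/2}/n)=o_P(n^{-1/2})$. By (A6), the signs are correct with probability tending to one.

Multiply (12) by $nV_n$, whose operator norm is $O(\sqrt n)$, and use (11). Up to a vector of norm $o_P(1)$,

$$V_n^{-1}\{u_1+n\lambda V_n^2\tilde w_0\}=\sum_i\epsilon_ig(\eta_i)V_nx_{1i}.$$

The sum has covariance $\Sigma=Z_n^T\Omega_nZ_n$. Since $\Omega_n=\operatorname{diag}\{h_ig(\eta_i)\}$ and $Z_n^T\operatorname{diag}(h_i)Z_n=I$, we have $\Sigma\succeq cI$. After multiplication by $v^T\Sigma^{-1/2}$, the summands are independent and centred, have total variance one, and are bounded by $C\sqrt{s/n}\to0$. Lindeberg's theorem completes the proof. ∎

### Proof of Theorem 3

Let $s\to\infty$ through powers of two. Let $m_1=\mathbf 1,m_2,\dots,m_s\in\{\pm1\}^s$ be the rows of a Hadamard matrix. Take

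$$\beta_{10}=v=(3s)^{-1/2}(1,\dots,1,-3,\dots,-3)^T,$$

with $3s/4$ positive entries. Then $\|v\|=1$ and $v\perp\mathbf 1$.

The rows of $X_1$ are the $2s$ vectors $(I-vv^T)m_k\pm v$, each repeated the same even number of times. Their entries are at most 4 in modulus, $X_1^TX_1/n=I$, and $\eta_i=\pm1$. Give $X_2$ entries $\pm n^{-1/2}$ for (N1), or $\pm1$ for (N2), with each column summing to zero over the copies of each of these rows. Then $H_{21}=0$, so (A2)–(A5) hold whenever $s^2=o(n)$.

Let $\theta\to\infty$ arbitrarily slowly, with $\theta\le s^{1/4}$. Set $\lambda w_j=\theta s^{-3/2}$ for $j\le s$ and $w_j=1$ for $j>s$, so that $sb=\theta$.

- For (i), take $\lambda=\theta s^{-3/2}$ and $n\ge e^s$. All weights equal one, which also covers adaptive weights with $\omega\equiv1$.
- For (ii), take $n\sim s^3/\theta^2$ and $\lambda=1/\log n$. Then $b\sim\sqrt{s/n}$, and (A6) holds.

In both cases $s^2\log n=o(n)$, $\lambda\ge(\log n)^{-3/2}$, $\sqrt s\,b\to0$ and $b^2/\lambda\to0$. These imply (T) and $\delta\to0$.

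Put $d=(3s)^{-1/2}\mathbf 1$. Only the rows built from $m_1$, a fraction $1/s$ of all rows, have $x_{1i}^Td\ne0$. On the other hand, $\|v\|_1-\|v-d\|_1=\sqrt{s/12}$. So if $\|\beta_1-v\|\le1/10$, then

$$\|\beta_1\|_1-\|\beta_1-d\|_1\ge\sqrt{s/12}-\sqrt s/5\ge\sqrt s/12 .$$

Since the loss is bounded, for all responses, all $\beta_2$ and large $s$,

$$Q(\beta_1-d,\beta_2)-Q(\beta_1,\beta_2)\le\frac Cs-\frac{\theta}{12s}<0 .$$

Hence $(\beta_1,\beta_2)$ is not a global minimizer. ∎
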